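\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Small market impact in the minority game:\\
Discontinuity and exact critical behavior\\ of all stationary states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minority game with exogenous information, $N\to\infty$ agents, $\alpha N$ states and $S\ge2$ random binary strategies per agent. Agents account for their market impact through a small reward $\eta$ to the strategy they play. For $\eta>0$ the Lyapunov function is not convex, and learning need not reach its ground state. Our results hold for \emph{every} stationary state. For each $\alpha$ below the critical value $\alpha_c(S)$, we prove that the volatility drops by a finite amount as $\eta$ crosses $0$, though never to zero. For $\alpha$ above or slightly below $\alpha_c$, we determine the drop to leading order. Near $(\alpha_c,0)$ it obeys a cubic equation of state with explicit coefficients, also where replica symmetry is predicted to be broken. The jump vanishes as $(\alpha_c-\alpha)^{1/2}$, and at $\alpha_c$ the gain grows as $\eta^{1/3}$. The proofs are rigorous and use no replicas.
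\end{abstract}

\section{Introduction}

In the El Farol bar problem \cite{Arthur}, many agents try to avoid a crowd which they themselves produce. The minority game \cite{CZ} turns this situation into a model of a market. Each of $N$ agents owns $S$ rules which prescribe an action in each of $P$ states of the world, and she favors the rules that have done well so far. The collective behavior depends on $\alpha=P/N$ \cite{Savit}. The market is predictable above a critical value $\alpha_c$ and unpredictable below it \cite{CMZ}.

Marsili, Challet and Zecchina \cite{MCZ} let agents correct for their own impact on the market, by giving an extra reward $\eta$ to the strategy in use. They found a Lyapunov function $H_\eta$ for the learning dynamics, and computed its minimum with the replica symmetric ansatz. Their central conclusion is that, for $\alpha<\alpha_c$, an arbitrarily small $\eta>0$ lowers the volatility by a finite amount.

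This conclusion concerns the very region where the calculation is not under control. Replica symmetry is predicted to be broken there \cite{DM,HDM}, and only a one-step approximation was worked out \cite{DM}. Moreover the replica method describes the ground state, whereas agents may end up in any local minimum. Rigorous work on related non-convex models also addresses the optimum or the free energy. It proves replica symmetric formulas under a stability condition \cite{V}, or variational formulas for perceptrons \cite{OAI,CM}. To our knowledge, none of it controls all the stationary states of this game.

Our main results, for every $S\ge2$ and with $N\to\infty$ taken first, are the following.
\begin{enumerate}
\item For every $\alpha<\alpha_c$ and all small $\eta>0$, the volatility of \emph{every} stationary state lies below its $\eta\to0^-$ value, by an amount independent of $\eta$. It does not vanish, contrary to the approximate solutions of refs.~\cite{MCZ,DM} at small $\alpha$ (Theorem~\ref{jump}).
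\item For small $\eta>0$, and $\alpha$ above or slightly below $\alpha_c$, the replica symmetric equations give the gain in efficiency of \emph{every} stationary state. The relative error vanishes together with the gain (Theorem~\ref{state}). No stability condition is needed.
\item The line of discontinuities therefore ends in a critical point with the equation of state of a mean-field ferromagnet, where $\eta$ acts as the magnetic field. We obtain both the exponents and the amplitudes (Corollary~\ref{crit}).
\item In the discrete, stochastic game, the frequencies of play approach the set of stationary states, for all learning rates and prior beliefs (Proposition~\ref{dyn}).
\end{enumerate}

The key new fact is geometric. Near the critical point, the profiles of nearly minimal predictability form a very thin set. Their self-overlap varies by an amount of order $\lambda\ll1$, but their squared distances are only $O(\lambda^{4/3})$. On such a set the non-convexity of $H_\eta$ does not matter to leading order.

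\section{The model}

\subsection{Strategies and learning}

The strategies $a^\mu_{s,i}$, with $\mu\le P$, $s\le S$ and $i\le N$, are independent fair signs. They form a $P\times SN$ matrix $a$, and $\alpha_N=P/N\to\alpha>0$. At each time $\tau$ a state $\mu(\tau)$ is drawn uniformly and independently. Each agent $i$ independently plays $s_i(\tau)=s$ with probability $\pi_{s,i}(\tau)\propto e^{\Gamma_iU_{s,i}(\tau)}$. If $\Gamma_i=\infty$ she plays a strategy with the highest score. Scores evolve by
\begin{equation}\label{learn}
U_{s,i}(\tau+1)=U_{s,i}(\tau)+\frac{-a^{\mu(\tau)}_{s,i}A(\tau)+\eta\,\delta_{s,s_i(\tau)}}{P},
\qquad A(\tau)=\sum_i a^{\mu(\tau)}_{s_i(\tau),i}.
\end{equation}

We write \emph{whp} for ``with probability tending to one over the strategies, as $N\to\infty$ at fixed $S,\alpha,\eta$''. Terms $o(1)$ tend to zero in probability in this limit. The positive constants $c,C$ may change from line to line. We use freely that the operator norm of $a$ is at most $C\sqrt N$ whp.

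\subsection{Collective behavior and stationary states}

Let $\Delta$ be the probability simplex in $\R^S$. The predictability, the self-overlap and the Lyapunov function of a mixed profile $\pi\in\Delta^N$ are \cite{MCZ}
\[
H=\frac{|a\pi|^2}{P},\qquad G=\frac{|\pi|^2}{N},\qquad
H_\eta=H-\eta NG=\pi\cdot M\pi,\quad M=\frac{a^Ta}{P}-\eta I .
\]
The volatility $\sigma^2(\pi)$ is the mean of $A^2$ when agents play $\pi$. It is also their total loss. Since $P^{-1}\sum_\mu a^\mu_{s,i}a^\mu_{s',i}$ has mean square $1/P$ for $s\ne s'$, we have, uniformly in $\pi$,
\begin{equation}\label{sig}
\sigma^2/N=H/N+1-G+o(1).
\end{equation}

We call $\pi$ a \emph{stationary state} if
\begin{equation}\label{kkt}
(\pi'-\pi)\cdot M\pi\ge0\qquad\text{for all }\pi'\in\Delta^N .
\end{equation}
This means that each agent uses only strategies whose scores have the largest mean increment. Every local minimum of $H_\eta$ is a stationary state. Saddle points which satisfy (\ref{kkt}) are included too.

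\section{The dynamics in the long run}

The continuum limit of ref.~\cite{MCZ} neglects a noise term which survives at finite $\Gamma_i$ \cite{MC}. We therefore relate (\ref{kkt}) directly to (\ref{learn}). Let $\bar\pi(T)=T^{-1}\sum_{\tau<T}\pi(\tau)$. By the martingale law of large numbers, its difference from the observed frequencies of play tends to zero.

\begin{proposition}\label{dyn}
(i) For any strategies, initial scores, $\eta\in\R$ and $\Gamma_i\in(0,\infty]$, the distance from $\bar\pi(T)$ to the set of stationary states tends to zero almost surely.

(ii) Let $|\eta|\le1$ and $\Gamma_i\le\Gamma<\infty$. Whp, almost surely for all large $T$, the quantity
\[
\frac1N\Big[\frac1T\sum_{\tau<T}A(\tau)^2-\sigma^2(\bar\pi(T))\Big]
\]
is at most $C\Gamma+o(1)$. If $\eta<0$, it is also at least $-C\Gamma/|\eta|-o(1)$. Here $C=C(S,\alpha)$.
\end{proposition}

\begin{proof}
(i) We follow the argument of Monderer and Shapley for fictitious play \cite{MS}. Score increments are bounded and have conditional mean $-M\pi(\tau)/P$. Hence $U(T)=-TM\bar\pi(T)/P+O(T^{2/3})$ almost surely. Also $\pi(T)\cdot U(T)\ge\max_{\pi'}\pi'\cdot U(T)-O(1)$. With $f(\pi)=\max_{\pi'}(\pi-\pi')\cdot M\pi\ge0$, these give
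\[
H_\eta(\bar\pi(T+1))-H_\eta(\bar\pi(T))\le-\frac{2f(\bar\pi(T))}{T+1}+O(T^{-4/3}).
\]
So $\sum_Tf(\bar\pi(T))/T<\infty$. As $f(\bar\pi(T))$ changes by $O(1/T)$ per step, it tends to zero. The zeros of $f$ are the stationary states.

(ii) Let $\Phi(U)=\sum_i\Gamma_i^{-1}\ln\sum_se^{\Gamma_iU_{s,i}}$. The conditional mean of $A^2$ is at most $CN$. By Taylor's formula, the mean increment of $\Phi$ is then at most $[-H_\eta(\pi(\tau))+C\Gamma N]/P$. On the other hand
\[
\Phi(U(T))\ge\bar\pi\cdot U(T)=-TH_\eta(\bar\pi)/P+O(T^{2/3}).
\]
Since $H_\eta$ is a quadratic form, the time average of $H_\eta(\pi(\tau)-\bar\pi(T))$ is eventually at most $C\Gamma N$. By (\ref{sig}), the quantity in (ii) is the time average of $H_1(\pi(\tau)-\bar\pi(T))/N$, up to $o(1)$. Finally $H_1\le H_\eta$, and $H_1\ge-H_\eta/|\eta|$ when $\eta<0$.
\end{proof}

Thus, for slow learning, the measured volatility falls across $\eta=0$ at least as much as the stationary one does. From now on we study the latter.

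\section{Statistical mechanics of small market impact}

\subsection{$\eta\to0^-$: The reference state}

Let $z$ be a standard Gaussian vector in $\R^S$. For $t>0$, let $p_t(z)$ be the Euclidean projection of $z/t$ on $\Delta$, and let $n_t(z)$ be the number of its non-zero entries. Set
\[
R^2=\E|p_t|^2,\qquad w=\E[z\cdot p_t],\qquad K=\E[1/n_t].
\]
As $t$ increases, $R$ decreases from $1$ to $S^{-1/2}$. We regard $t$, $w$ and $K$ as functions of $R$. Appendix~\ref{one} shows that
\begin{equation}\label{wder}
w'(R)=tR,\qquad w''(R)=-\frac{tK}{R^2-K}<0 .
\end{equation}
Define
\[
\psi(R)=\sqrt\alpha\,R-w(R),\qquad \psi_+=\max(\psi,0),\qquad
\alpha_c=\max_R\frac{w(R)^2}{R^2}.
\]
This is the critical value of ref.~\cite{MCZ}, whose variable $y$ is $1/t$. The maximum is attained at a single interior point $R_c$. The function $\psi$ is strictly convex, and its minimum has the sign of $\alpha-\alpha_c$.

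Let $R_0$ be the smallest minimizer of $\psi_+$, and put
\[
h_0=\psi(R_0)\ge0,\qquad v_0=h_0^2/\alpha+1-R_0^2 .
\]
For $\eta<0$ the function $H_\eta$ is strictly convex, so there is a single stationary state. Its $\sigma^2/N$ tends to $v_0$ when $N\to\infty$ and then $\eta\to0^-$ (Appendix~\ref{comp}). This is the volatility that ref.~\cite{MCZ} assigns to naive agents. We call $v_0-\sigma^2/N$ the \emph{gain} of a state.

\subsection{$\alpha<\alpha_c$: The discontinuity}

\begin{theorem}\label{jump}
Let $S\ge2$ and $0<\alpha<\alpha_c$. There are $c,\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, whp every stationary state satisfies
\[
e^{-1}S^{-2/\alpha}\le\sigma^2/N\le v_0-c .
\]
Every local minimum of $H_\eta$ also satisfies $\sigma^2/N\le\alpha/2+\eta+o(1)$.
\end{theorem}

Note that $v_0\to1-1/S$ as $\alpha\to0$. In a very crowded market, an infinitesimal reward thus removes almost all of the volatility, in every local minimum.

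\subsection{The equation of state}

For $\eta>0$, let $R_\eta$ be the smallest solution of
\begin{equation}\label{rs}
\psi_+(R)\,\psi'(R)=\alpha\eta R,
\end{equation}
and let $\lambda=R_\eta-R_0>0$. Eq.~(\ref{rs}) is the saddle point condition for the replica symmetric energy $\psi_+^2/\alpha-\eta R^2$.

\begin{theorem}\label{state}
Let $S\ge2$ and $\alpha_1>\alpha_c$. There are $\eps_0,C>0$ with the following property. If $\alpha_c-\eps_0\le\alpha\le\alpha_1$ and $0<\eta\le\eps_0$, then $R_\eta$ exists, and whp every stationary state satisfies
\[
|G-R_\eta^2|\le C\lambda^{7/6},\qquad
\Big|\frac HN-\frac{\psi(R_\eta)^2}{\alpha}\Big|\le C\eta\lambda^{7/6},
\]
\[
\Big|v_0-\frac{\sigma^2}{N}-2R_0\lambda\Big|\le C\lambda^{7/6}.
\]
Moreover, any two stationary states satisfy $|\pi-\pi'|^2/N\le C\lambda^{4/3}$.
\end{theorem}

The constant $C$ is uniform across the critical point. This is what allows us to extract the critical behavior.

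\subsection{The critical point}

Let $G_c=R_c^2$, $K_c=K(R_c)$ and
\[
B=\frac{\alpha_cK_c}{4G_c^2(G_c-K_c)} .
\]
We write ``gain $\simeq X$'' in a limit of the parameters if the following holds. For any $\delta>0$, and parameters close enough to the limit, whp the gains of all stationary states lie in $[(1-\delta)X,(1+\delta)X]$.

\begin{corollary}\label{crit}
For fixed $\alpha>\alpha_c$ and $\eta\to0^+$,
\[
\text{\rm gain}\simeq\frac{2\alpha R_0^2}{h_0|w''(R_0)|}\,\eta .
\]
As $(\alpha,\eta)\to(\alpha_c,0)$ in any manner with $\eta>0$,
\[
\text{\rm gain}\simeq m+\sqrt{(\alpha_c-\alpha)_+/B},
\]
where $m$ is the positive root of
\begin{equation}\label{landau}
(\alpha-\alpha_c)\,m+B\,m^3=\frac{\alpha_c^2}{BG_c}\,\eta .
\end{equation}
\end{corollary}

Near the critical point there are thus three regimes:
\[
\text{gain}\simeq
\begin{cases}
\dfrac{\alpha_c^2}{BG_c}\,\dfrac{\eta}{\alpha-\alpha_c}, & \alpha>\alpha_c,\ \ \eta\ll(\alpha-\alpha_c)^{3/2},\\[3mm]
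\Big(\dfrac{\alpha_c^2\,\eta}{B^2G_c}\Big)^{1/3}, & \eta\gg|\alpha-\alpha_c|^{3/2},\\[3mm]
2\sqrt{(\alpha_c-\alpha)/B}, & \alpha<\alpha_c,\ \ \eta\ll(\alpha_c-\alpha)^{3/2}.
\end{cases}
\]
For $S=2$ one finds numerically $\alpha_c\approx0.3374$, $G_c\approx0.886$ and $B\approx1.63$. The jump is then about $1.57\sqrt{\alpha_c-\alpha}$, and the gain at $\alpha_c$ is about $0.36\,\eta^{1/3}$.

\section{Discussion}

That $\alpha_c$ is the end of a line of first order transitions was predicted in refs.~\cite{MCZ,DM}. Eq.~(\ref{landau}) is the expansion of their replica symmetric equations about this point. We have shown that these predictions survive the loss of convexity, and that they do not depend on which stationary state agents select. At every $\alpha$, a small enough correction for market impact improves efficiency in all stationary states.

Our results have the following limits.
\begin{enumerate}
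\item Far below $\alpha_c$ we only bound the jump. Its size may depend on the stationary state.
\item We do not claim that replica symmetry is exact, or that the exponent $7/6$ is optimal.
\item The jump is measured from $\eta\to0^-$. At $\eta=0$ and $\alpha<\alpha_c$, every profile with $H=0$ is stationary, and the volatility depends on prior beliefs and learning rates \cite{MC}.
\item We do not treat endogenous information.
\end{enumerate}

\appendix

\section{Appendix: Proofs}

We write $x$ for a point of $\Delta^N$, and
\[
\ip{x}{x'}=x\cdot x'/N,\qquad \|x\|^2=\ip xx=G,\qquad h(x)=|ax|/N .
\]
The function $h$ is convex, and $H/N=h^2/\alpha_N$. Distances are measured with $\|\cdot\|$. On $\R^{SN}$, the map $p_t$ acts agent by agent.

\subsection{A single agent}\label{one}

Let $F$ be the support of $p=p_t(z)$. Let $\Pi$ be the orthogonal projection on the vectors which are supported in $F$ and have zero sum. The map $p_t$ is Lipschitz and piecewise affine, with derivative $\Pi/t$. Also $\Pi z=t\Pi p$ and $|\Pi p|^2=|p|^2-1/|F|$. Thus $\partial_tp=-\Pi p/t$, and
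\[
\frac{dR^2}{dt}=-\frac2t(R^2-K),\qquad \frac{dw}{dt}=-(R^2-K).
\]
These Gaussian integrals are smooth in $t$, and (\ref{wder}) follows. The derivative $w'$ decreases from $\infty$ to $0$. The function $w$ extends continuously to both endpoints, with $w(S^{-1/2})=0$. Gaussian integration by parts gives
\begin{equation}\label{phi}
\phi:=\E\tr\Pi=t\,w(R).
\end{equation}

Define the \emph{deficits} $d_s(z)=\max_{s'}(z-tp)_{s'}-(z-tp)_s\ge0$. They vanish for $s\in F$. For $s\notin F$ they equal $\bar z_F-t/|F|-z_s$, where $\bar z_F$ is the mean of $z$ over $F$. For every $\pi\in\Delta$ we have $(z-tp)\cdot(\pi-p)=-d\cdot\pi$, and therefore
\begin{equation}\label{lag}
z\cdot\pi\le z\cdot p+\tfrac t2(|\pi|^2-|p|^2)-d\cdot\pi .
\end{equation}

The next two estimates measure the effect of the boundary of $\Delta$. They are the source of the exponent $4/3$.

\begin{lemma}\label{scalar}
Let $t$ range over a compact subset of $(0,\infty)$, and let $g$ be an independent copy of $z$. There are $c,L>0$ such that:

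(i) For $0<b\le1$,
\[
\E\max_{\pi\in\Delta}\Big[g\cdot(\pi-p)-\frac{|\pi-p|^2}{2b}-\frac Lb\,d\cdot\pi\Big]\le\frac{b\phi}{2}-cb^2 .
\]

(ii) Let $0<t'\le t$, $z_\rho=\rho z+\sqrt{1-\rho^2}\,g$ and $q(\rho)=\E[p_t(z)\cdot p_{t'}(z_\rho)]$. For $0\le\rho\le1$,
\[
tt'\,[q(1)-q(\rho)]\le\phi\,(1-\rho)-c\,(1-\rho)^{3/2}.
\]
\end{lemma}

\begin{proof}
(i) The maximum is always at most $b|g|^2/2$. We have
\[
g\cdot(\pi-p)=\Pi g\cdot(\pi-p)+\sum_{s\notin F}(g_s-\bar g_F)\pi_s .
\]
So the maximum is at most $b|\Pi g|^2/2$, unless $d_s<2b|g|/L$ for some $s\notin F$. By the formula for $d_s$, this exception has probability at most $Cb|g|/L$ given $g$. It therefore contributes at most $Cb^2/L$.

When $p$ has full support, the maximum equals
\[
\tfrac b2|\Pi g|^2-\tfrac1{2b}\operatorname{dist}(p+b\Pi g,\Delta)^2 .
\]
On the relative interior of $\Delta$, the density of $p$ is bounded below. So, with probability at least $cb$, the point $p$ has full support, lies within $b$ of a facet, and the distance above exceeds $b$. This lowers the expectation by $cb^2$, with $c$ independent of $L$. Since $\E|\Pi g|^2=\phi$, it suffices to take $L$ large.

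(ii) Let $\Pi'$ be the projection associated with $p_{t'}(z_\rho)$. Gaussian interpolation gives $tt'q'(\rho)=\E\tr\Pi\Pi'$, and $\tr\Pi\Pi'\le\min(\tr\Pi,\tr\Pi')$. The point $p_t(z)$ has full support exactly on the set
\[
O_t=\{z:\ \min_s(z_s-\bar z)>-t/S\},
\]
where $\bar z$ is the mean of all entries. As $O_{t'}\subset O_t$, we get
\[
tt'q'(\rho)\le\phi-\Prob(z\in O_t,\ z_\rho\notin O_t).
\]
This probability is at least $c\sqrt{1-\rho}$. To see this, take $z$ bounded and within $\sqrt{1-\rho}$ of a facet of $O_t$, and take $g$ with an outward component larger than a suitable constant. Now integrate over $\rho$.
\end{proof}

\subsection{Comparison with Gaussian strategies}\label{comp}

The first lemma uses the row by row replacement of ref.~\cite{MSa}.

\begin{lemma}\label{univ}
Let $\mathcal X_N\subset\Delta^N\times\Delta^N$ be deterministic, non-empty and compact. There is a deterministic sequence $V_N$ such that $\min_{\mathcal X_N}[h(x)^2+h(x')^2]=V_N+o(1)$, both when the entries of $a$ are signs and when they are standard Gaussians.
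\end{lemma}

\begin{proof}
Take a $\delta$-net of $\mathcal X_N$ with at most $e^{C_\delta N}$ points. Whp the minimum is within $C\delta+C_\delta/\beta$ of
\[
f=-\frac1{\beta N}\ln\sum_{\rm net}e^{-\beta\sum_\mu e_\mu},\qquad
e_\mu=\frac{(a^\mu\cdot x)^2+(a^\mu\cdot x')^2}{N}.
\]
Inserting row $\mu$ increases $\beta Nf$ by $-\ln Y$, where $Y=[e^{-\beta e_\mu}]$ and the Gibbs average $[\cdot]$ is independent of that row. By Jensen's inequality $0\le-\ln Y\le\beta[e_\mu]$, so $\E(\ln Y)^2\le C\beta^2$. The Efron--Stein inequality gives ${\rm Var}f=O(1/N)$.

Each moment $\E Y^k$ is an average of expectations of a function of $2k$ linear forms in $a^\mu$. This function has bounded derivatives, and the forms have coefficients at most $N^{-1/2}$. By Lindeberg's method, the moment is the same for both laws up to $O(N^{-1/2})$, uniformly in $[\cdot]$. Approximate $\min(-\ln Y,T)$ by polynomials on $[0,1]$, and remove the cutoff $T$ with the second moment bound. It follows that replacing one row changes $N\E f$ by $o(1)$. So $\E f$ is the same for both laws up to $o(1)$. Let $\beta\to\infty$ and then $\delta\to0$.
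\end{proof}

We also use the Gaussian min-max theorem \cite{Gordon,TOH}, in the following form. Let $a'$ be a standard Gaussian $P'\times SN$ matrix, with $P'/N\to\alpha$. Let $g\in\R^{SN}$ and $g'\in\R^{P'}$ be independent standard Gaussian vectors. For a deterministic compact set $\mathcal K$, put
\begin{equation}\label{cgmt}
V=\min_{x\in\mathcal K}\frac{|a'x|}{N},\qquad
V'=\min_{x\in\mathcal K}\Big(\frac{|g'|}{\sqrt N}\|x\|-\ip gx\Big)_+ .
\end{equation}
Then $\Prob(V<v)\le2\Prob(V'\le v)$ for all $v$. If $\mathcal K$ is convex, also $\Prob(V>v)\le2\Prob(V'\ge v)$. Note that $|g'|/\sqrt N\to\sqrt\alpha$.

By (\ref{lag}) and the law of large numbers, $\ip gx\le w(R)+o(1)$ for all $x\in\Delta^N$ with $\|x\|\le R$. We apply (\ref{cgmt}) to finitely many thin shells, and then Lemma~\ref{univ}. This gives, for both laws and uniformly on $\Delta^N$,
\begin{equation}\label{low}
h(x)\ge\psi_+(\|x\|)-o(1).
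\end{equation}
Next we apply the convex case to the intersection of $\Delta^N$ with a ball, using the trial point $p_t(g)$. For each $R$, this gives an $x\in\Delta^N$ with
\begin{equation}\label{up}
\|x\|\le R+o(1),\qquad h(x)\le\psi_+(R)+o(1).
\end{equation}

Let $\gamma>0$, and let $R_*$ minimize the strictly convex function $\psi_+^2+\gamma R^2$. By (\ref{low}) and (\ref{up}),
\begin{equation}\label{pin}
\text{near-minimizers of }h^2+\gamma\|x\|^2\text{ have }(\|x\|,h)\text{ near }(R_*,\psi_+(R_*)).
\end{equation}
As $\gamma=\alpha|\eta|\to0$ we have $R_*\to R_0$. This gives the reference value $v_0$.

\subsection{Proof of Theorem \ref{jump}}

Here $h_0=0$, $\psi'(R_0)<0$ and $\psi(R_c)<0$. Apply the convex case of (\ref{cgmt}) to the profiles whose entries are all at least $\delta$. As a trial point use $(1-S\delta)p_{t(R_c)}(g)+\delta\mathbf 1$. For a small fixed $\delta>0$ we obtain, with Lemma~\ref{univ}, a profile $x_1$ with entries at least $\delta$ and $h(x_1)=o(1)$.

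Next repeat the proof of (\ref{low}) with $t=t(R_0)$, keeping the last term of (\ref{lag}). For each $\delta'>0$, all profiles with entries at least $\delta'$ satisfy
\begin{equation}\label{shrunk}
h(x)\ge c_0\delta'-C\big|\|x\|-R_0\big|-o(1).
\end{equation}
Here $c_0=\E\sum_sd_s>0$, and $C$ does not depend on $\delta'$.

Let $x$ be stationary. Taking $\pi'=x_1$ in (\ref{kkt}) gives
\[
h(x)^2+\alpha_N\eta\ip{x}{x_1-x}\le h(x)h(x_1)=o(1).
\]
Hence $\ip{x}{x_1-x}\le o(1)$ and $h(x)^2\le\alpha\eta+o(1)$. The point $x_\eps=(1-\eps)x+\eps x_1$ then has entries at least $\eps\delta$, and
\[
h(x_\eps)\le\sqrt{\alpha\eta}+o(1),\qquad \|x_\eps\|^2\le\|x\|^2+2\eps^2+o(1).
\]
By (\ref{low}), $\|x_\eps\|\ge R_0-C\sqrt\eta$. If $\sqrt\eta/\eps$ is small enough, (\ref{shrunk}) then forces $\|x_\eps\|^2\ge R_0^2+c_1\eps$, with $c_1\in(0,1)$ independent of $\eps$ and $\eta$. Fix $\eps=c_1/4$. Then $G\ge R_0^2+c_1^2/8-o(1)$, while $H/N\le\eta+o(1)$. By (\ref{sig}), this proves the upper bound for small $\eta$.

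At a local minimum, the quadratic form $H_\eta$ is non-negative on the tangent space of the smallest face containing $x$. Since $\eta>0$, the matrix $a$ is injective on that space. If agent $i$ uses $n_i$ strategies, we get $\sum_i(n_i-1)\le P$. Thus $N(1-G)\le\sum_i(1-1/n_i)\le P/2$, which gives the last claim.

The lower bound is a standard first moment estimate. Since $\sigma^2(\pi)$ is an average of $H$ over pure profiles, it suffices to consider those. For a given pure profile and $v<1$, Chernoff's bound and the central limit theorem give
\[
\Prob(H\le vN)\le(ve^{1-v}+o(1))^{P/2}.
\]
For $v=e^{-1}S^{-2/\alpha}$, the sum of these probabilities over the $S^N$ pure profiles tends to zero. \qed

\subsection{Conditioning on a convex minimizer}

In this subsection $a$ is Gaussian and $W=a/\sqrt N$. We describe $h$ as seen from the minimizer of a convex problem. The idea of applying a Gaussian comparison after such a conditioning comes from refs.~\cite{CeM,CFM}. The use of the Kac--Rice formula to justify it follows refs.~\cite{CFM,Huang}.

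Fix $R_*\in(S^{-1/2},R_0)$, and put
\[
t=t(R_*),\qquad h_*=\psi(R_*)>0,\qquad u=\frac{\sqrt\alpha}{R_*},\qquad
\kappa=t-u=-\frac{\psi'(R_*)}{R_*}>0 .
\]
For $z\in\R^{SN}$, let $x_*=p_t(z)$ and let $Q$ be the projection orthogonal to $x_*$. Set
\[
\ell(x)=\ip{ux_*-z}{x}.
\]
In the \emph{reference model}, $z$ is standard Gaussian and $h_\perp(x)=|a'Qx|/N$. Here $a'$ is an independent standard Gaussian matrix with $P-1$ rows.

\begin{lemma}\label{plant}
Let $\delta>0$, and let $\mathcal E$ be a property of $(z,h_\perp)$ which fails with probability at most $e^{-cN}$ in the reference model. Then whp there is a pair $(z,h_\perp)$ with the property $\mathcal E$ such that $|\|x_*\|-R_*|\le\delta$, $|\ell(x_*)-h_*|\le\delta$, and
\[
\Big|h(x)-\sqrt{\ell(x)^2+h_\perp(x)^2}\Big|\le\delta\qquad\text{for all }x\in\Delta^N .
\]
\end{lemma}

\begin{proof}
Put $\gamma=\kappa h_*$ and $\theta=uh_*$. Then $\gamma+\theta=th_*$, and $R_*$ minimizes $\psi_+^2+\gamma R^2$. Let $\xi\in\R^P$ and $\xi'\in\R^{SN}$ be independent standard Gaussian vectors, and let $\nu>0$. In this proof, $o(\cdot)$ refers to $N\to\infty$ followed by $\nu\to0$.

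\emph{The pair.} Let $x_*$ minimize $|Wx+\nu\xi|^2+\gamma|x|^2-2\nu\xi'\cdot x$ on $\Delta^N$. Define $y$ and $z$ by
\begin{equation}\label{yz}
Wx_*+\nu\xi=y,\qquad -W^Ty+\nu\xi'=h_*(z-ux_*).
\end{equation}
Optimality says that $z-tx_*$ is in the normal cone at $x_*$. This is the relation $x_*=p_t(z)$. By (\ref{pin}) and (\ref{yz}), whp $|z|\le C\sqrt N$ and
\begin{equation}\label{good}
\|x_*\|=R_*+o(1),\qquad \frac{|y|}{\sqrt N}=h_*+o(1),\qquad \ell(x_*)=h_*+o(1).
\end{equation}
Let $\mathcal D$ be the set of $(y,z)$ satisfying these bounds.

Let $Q_y$ be the projection orthogonal to $y$, and put $W^\perp=Q_yWQ$ and $h_\perp(x)=|W^\perp x|/\sqrt N$. By (\ref{yz}), the component of $Wx/\sqrt N$ along $y$ is $\ell(x)+o(1)$. Also $Q_yWx_*=-\nu Q_y\xi$. These two facts give the formula for $h$. It remains to prove $\mathcal E$.

\emph{Change of variables.} For fixed $W$, (\ref{yz}) defines a piecewise affine bijection $(y,z)\mapsto(\nu\xi,\nu\xi')$. Let $n$ be the dimension of the smallest face containing $x_*$, and let $W_F$ be the restriction of $W$ to its tangent space. The Jacobian is
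\[
J(W)=h_*^{SN}(th_*)^{-n}\det(\gamma+W_F^TW_F).
\]
The difference $W-W^\perp$ has rank at most two. So $J(W)\le CJ(W^\perp)$ when $W$ has bounded norm. For fixed $(y,z)$, the matrix $W^\perp$ is independent of $(Wx_*,W^Ty)$, and $h_\perp$ has its reference law given $z$. Outside an event of vanishing probability, the probability that $\mathcal E$ fails is therefore at most
\begin{equation}\label{kr}
C\int_{\mathcal D}\varrho(y,z)\;\E\big[J(W^\perp)\mathbf 1_{\mathcal E^c}\big]\,dy\,dz .
\end{equation}
Here $\varrho$ is the joint density of the left sides of (\ref{yz}), for fixed $(y,z)$, evaluated at the right sides.

\emph{The density.} The vector $-W^Ty+\nu\xi'$ has covariance $(|y|^2/N+\nu^2)I$. The vector $Q_y(Wx_*+\nu\xi)$ is independent of it, with variance $\|x_*\|^2+\nu^2$ in each of $P-1$ directions. The one remaining coordinate has conditional density at most $1/\nu$. On $\mathcal D$ we have $|z-ux_*|^2=|z|^2+N(2\theta-\alpha+o(1))$. Writing $\varphi$ for the standard Gaussian density on $\R^{SN}$, we obtain
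\[
\varrho\le e^{o(N)}(2\pi R_*^2)^{-P/2}\,h_*^{-SN}\,e^{P/2-N\theta}\,\varphi(z).
\]

\emph{The Jacobian.} The projections only reduce the covariance of $W_F$. Expand the determinant in principal minors, and use $1/(P-k)!\le e^{N\theta}(N\theta)^{k-P}$. This gives
\[
\E\det\big(\gamma+(W_F^\perp)^TW_F^\perp\big)
\le\sum_{k\le\min(n,P)}\binom nk\frac{\gamma^{n-k}P!}{(P-k)!\,N^k}
\le(\gamma+\theta)^n\,\frac{P!\,e^{N\theta}}{(N\theta)^P}.
\]
Hence, whatever the value of $n$,
\[
\E J(W^\perp)\le e^{o(N)}h_*^{SN}\Big(\frac{\alpha}{e\theta}\Big)^Pe^{N\theta}.
\]
Moreover $\ln J(W^\perp)$ is a $\sqrt{\alpha_N/\gamma}$-Lipschitz function of $a$. By Gaussian concentration, $\E J^2\le C(\E J)^2$.

\emph{Conclusion.} The vectors $y$ allowed by (\ref{good}) fill a volume at most $e^{o(N)}(2\pi eh_*^2/\alpha)^{P/2}$. The product of this volume with the two bounds above is
\[
e^{o(N)}\Big(\frac{\sqrt\alpha\,h_*}{R_*\theta}\Big)^P\varphi(z)=e^{o(N)}\varphi(z).
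\]
By the Cauchy--Schwarz inequality, (\ref{kr}) is at most $e^{o(N)-cN/2}$. This tends to zero if $\nu$ is small enough.
\end{proof}

\subsection{The geometry of nearly optimal profiles}

From now on $\alpha\in[\alpha_c-\eps_0,\alpha_1]$ with $\eps_0$ small, and constants depend only on $S$ and $\alpha_1$. The point $R_0$ stays in a compact subset of $(S^{-1/2},1)$, near which $c\le\psi''\le C$. Also $|\psi'(R_0)|\le C\sqrt{(\alpha_c-\alpha)_+}$. So (\ref{low}) and convexity imply, for any $\Lambda>0$ with $\Lambda^2\ge\alpha_c-\alpha$, that whp
\begin{equation}\label{norm}
h(x)\le h_0+\Lambda^2\quad\Longrightarrow\quad\big|\|x\|-R_0\big|\le C\Lambda .
\end{equation}

\begin{proposition}\label{geo}
Let $\Lambda>0$ and $\Lambda^2\ge\alpha_c-\alpha$. For both sign and Gaussian strategies, whp:

(i) The set $\{x\in\Delta^N:h(x)\le h_0+\Lambda^2\}$ has diameter at most $C\Lambda^{2/3}$.

(ii) For a given $R\le1$ with $R_0\le R\le R_0+\Lambda$ and $\psi(R)\ge0$, there is an $x\in\Delta^N$ with $h(x)\le\psi(R)+o(1)$ and $\|x\|\ge R-C\Lambda^{4/3}$.
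\end{proposition}

\begin{proof}
We may assume that $\Lambda$ is below a small constant. Otherwise both claims hold with a large $C$, using (\ref{up}) for the second.

First let $a$ be Gaussian. We use Lemma~\ref{plant} with $R_*=R_0-\Lambda$. Then
\[
h_0\le h_*\le h_0+C\Lambda^2,\qquad 0<\kappa\le C\Lambda .
\]
By (\ref{phi}), $\phi=(u+\kappa)w(R_*)=\alpha-uh_*+\kappa w(R_*)$. Hence
\begin{equation}\label{margin}
\phi\le\alpha+C\Lambda,\qquad \sqrt\alpha-\sqrt\phi\ge c_1h_*-C\Lambda .
\end{equation}
In the reference model we apply (\ref{cgmt}) given $z$. The averages over agents which occur are averages of independent variables with finite exponential moments near zero. Each estimate below therefore holds, up to any fixed tolerance, outside an event of exponentially small probability. This is what Lemma~\ref{plant} requires. The tolerances can be taken arbitrarily small at fixed $\Lambda$, and we omit them.

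(i) The set $\mathcal L=\{h\le h_*+\Lambda^2\}$ is convex. It contains $x_*$ and the set in (i). It is enough to show that no $x\in\mathcal L$ has
\[
\|x-x_*\|=r:=C_1\Lambda^{2/3},
\]
where $C_1$ is a large constant. The other constants will not depend on $C_1$.

Suppose that $x$ is such a point, and let $v=x-x_*$. Put
\[
D(x)=\frac1N\sum_id(z_i)\cdot x_i=-\ip{z-tx_*}{v}\ge0 .
\]
Then
\[
\ell(x)=h_*+D(x)-\kappa\ip{x_*}{v},\qquad 2\ip{x_*}v=\|x\|^2-R_*^2-r^2 .
\]
By (\ref{norm}), $\ip{x_*}v\le C\Lambda$, so $\ell(x)\ge h_*+D(x)-C\Lambda^2$. On the other hand $\ell^2+h_\perp^2\le(h_*+\Lambda^2)^2$. Consequently
\begin{equation}\label{cons}
\|v\|=r,\qquad |\ip{x_*}v|\le C\Lambda+r^2,\qquad D(x)\le C\Lambda^2,
\end{equation}
and
\begin{equation}\label{perpup}
h_\perp(x)\le C\Lambda\sqrt{h_*+\Lambda^2}\le c_1h_*r+C\Lambda^2/r .
\end{equation}

We now bound $h_\perp$ from below in the reference model. The set defined by (\ref{cons}) depends only on $z$. On this set,
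\[
\|Qx\|=\|Qv\|\ge r-C\Lambda^2/r-Cr^3 .
\]
The product $\ip g{x_*}$ is negligible. Lemma~\ref{scalar}(i), with $b=r/\sqrt\phi$, gives uniformly on the set
\[
\ip g{Qx}=\ip gv\le\frac{b\phi}2-cb^2+\frac{r^2}{2b}+\frac LbD(x)
\le\sqrt\phi\,r-cr^2+\frac{C\Lambda^2}{r}.
\]
By (\ref{cgmt}) and (\ref{margin}), every $x$ satisfying (\ref{cons}) has
\[
h_\perp(x)\ge(c_1h_*-C\Lambda)r+cr^2-C\Lambda^2/r-Cr^3 .
\]
We take this as the property $\mathcal E$. Comparison with (\ref{perpup}) gives
\[
cr^3\le C(\Lambda^2+\Lambda r^2+r^4).
\]
This is false when $C_1$ is large and $\Lambda$ is small. So (i) holds for Gaussian strategies.

To pass to signs, use the Gaussian result with $3\Lambda^2$ in place of $\Lambda^2$, together with (\ref{low}). All pairs at distance at least $C\Lambda^{2/3}$ then have
\[
h(x)^2+h(x')^2\ge h_0^2+(h_0+3\Lambda^2)^2-o(1)\ge2(h_0+\Lambda^2)^2+6\Lambda^4 .
\]
By Lemma~\ref{univ} the same holds for signs, up to $o(1)$. This proves (i).

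(ii) Let $t'=t(R)\le t$, and let $q$ be as in Lemma~\ref{scalar}(ii). Since $q(0)>0$ and $q(1)\le R_*R$, there is a $\rho\in(0,1]$ with $q(\rho)=\rho R_*R$. The trial point $x_1=p_{t'}(\rho z+\sqrt{1-\rho^2}\,g)$ has
\[
\|x_1\|=R,\qquad \ip{x_*}{x_1}=\rho R_*R,\qquad \ip z{x_1}=\rho\,w(R),\qquad
\ip g{x_1}=\sqrt{1-\rho^2}\,w(R).
\]
Therefore
\[
\ell(x_1)=\rho\,\psi(R),\qquad \sqrt\alpha\,\|Qx_1\|-\ip g{Qx_1}=\sqrt{1-\rho^2}\,\psi(R).
\]
Consider the $x\in\Delta^N$ for which $\ell(x)$ and $\ip{x_*}x$ are within the tolerance of $\rho\psi(R)$ and $\rho R_*R$. This set is convex and depends only on $z$. We apply the convex case of (\ref{cgmt}) to its image under $Q$. The set thus contains a point with $h_\perp(x)\le\sqrt{1-\rho^2}\,\psi(R)$. By Lemma~\ref{plant}, whp there is an $x$ with $h(x)\le\psi(R)$ and $\|x\|\ge\rho R$, up to the tolerances.

It remains to bound $1-\rho$. We have $R_*R-q(1)\le\frac12\E|p_t-p_{t'}|^2\le C\Lambda^2$. By (\ref{wder}),
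\[
tt'R_*R=w'(R_*)w'(R)\ge\alpha-C\Lambda .
\]
Lemma~\ref{scalar}(ii) and (\ref{margin}) now give
\[
(\alpha-C\Lambda)(1-\rho)\le C\Lambda^2+(\alpha+C\Lambda)(1-\rho)-c(1-\rho)^{3/2}.
\]
Hence $1-\rho\le C\Lambda^{4/3}$. Lemma~\ref{univ}, applied to the set $\{\|x\|\ge R-C\Lambda^{4/3}\}$, transfers the result to signs.
\end{proof}

\subsection{Proof of Theorem \ref{state}}

Let $R_1$ be the minimizer of $\psi$, and let $R_2$ be the largest minimizer of $\psi_+$. For $\alpha\ge\alpha_c$, both equal $R_0$. For $\alpha<\alpha_c$, both $R_1-R_0$ and $R_2-R_1$ are of exact order $\sqrt{\alpha_c-\alpha}$. To the right of $R_2$ we have $\psi\psi'\ge c(R-R_2)^3$. So $R_\eta$ exists for small $\eps_0$, and $0<R_\eta-R_2\le C\eta^{1/3}$. With $h_\eta=\psi(R_\eta)>0$, these facts and (\ref{rs}) give
\begin{equation}\label{scales}
\alpha_c-\alpha\le C\lambda^2,\qquad h_0\le h_\eta\le h_0+C\lambda^2,\qquad \eta\le C\lambda h_\eta .
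\end{equation}

Let $x$ be any stationary state. Expand $H_\eta$ about $x$, and use (\ref{kkt}) and $H\ge0$. For all $x'\in\Delta^N$ this gives
\begin{equation}\label{near}
h(x)^2-\alpha_N\eta\|x\|^2\le h(x')^2-\alpha_N\eta\|x'\|^2+\alpha_N\eta\|x-x'\|^2 .
\end{equation}

\emph{Localization.} By (\ref{up}), we can choose $x'$ with $h(x')\le h_0+o(1)$. Let $\Lambda^2=\max(\lambda^2,h(x)-h_0)$, which is bounded. Apply (\ref{norm}) and Proposition~\ref{geo}(i) at the finitely many relevant scales $2^kC\lambda$. Both $\|x\|$ and $\|x'\|$ are then within $C\Lambda$ of $R_0$, and $\|x-x'\|^2\le C\Lambda^{4/3}\le C\Lambda$. If $\Lambda>\lambda$, then (\ref{near}) and (\ref{scales}) give
\[
\Lambda^2(h_0+\Lambda^2)\le h(x)^2-h_0^2\le C\eta\Lambda\le C\lambda\Lambda(h_0+\lambda^2).
\]
So $\Lambda\le C\lambda$ in every case. All stationary states thus lie in $\{h\le h_0+C\lambda^2\}$. Proposition~\ref{geo}(i) gives the bound on their distances.

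\emph{Identification.} Now take $x'$ from Proposition~\ref{geo}(ii), with $R=R_\eta$ and $\Lambda=C\lambda$. This point also lies in $\{h\le h_0+C\lambda^2\}$, so $\|x-x'\|^2\le C\lambda^{4/3}$. Write $\|x\|=R_\eta+X$ and $h(x)=h_\eta+Y$. We know that $|X|\le C\lambda$. Eq.~(\ref{near}) becomes
\begin{equation}\label{XY}
2h_\eta Y+Y^2\le2\alpha\eta R_\eta X+C\eta\lambda^{4/3}.
\end{equation}
By (\ref{rs}), $\alpha\eta R_\eta=h_\eta\psi'(R_\eta)$. Dividing by $2h_\eta$ and using (\ref{scales}), we get
\[
Y\le\psi'(R_\eta)X+C\lambda^{7/3}.
\]
On the other hand, (\ref{low}) gives
\begin{equation}\label{XY2}
Y\ge\psi'(R_\eta)X+cX^2-o(1).
\end{equation}
Hence $|X|\le C\lambda^{7/6}$, which is the bound on $G$. Eqs.~(\ref{XY}) and (\ref{XY2}) then give $|h(x)^2-h_\eta^2|\le C\eta\lambda^{7/6}$, which is the bound on $H$. Finally $0\le h_\eta^2-h_0^2\le C\lambda^2$ and $R_\eta^2-R_0^2=2R_0\lambda+\lambda^2$. The bound on $\sigma^2$ follows from (\ref{sig}). \qed

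\subsection{Proof of Corollary \ref{crit}}

In both limits $\lambda\to0$, so gain $\simeq2R_0\lambda$ by Theorem~\ref{state}. For fixed $\alpha>\alpha_c$, (\ref{rs}) gives $h_0\psi''(R_0)\lambda\sim\alpha\eta R_0$. This is the first claim.

Near the critical point, put $m'=2R_c(R_\eta-R_1)$. Since $t(R_c)R_c=\sqrt{\alpha_c}$, (\ref{wder}) gives $\psi''(R_c)=4BR_c^3/\sqrt{\alpha_c}$. Taylor expansion about $R_1$ yields
\[
\psi(R_1)\sim\frac{R_c(\alpha-\alpha_c)}{2\sqrt{\alpha_c}},\qquad
\psi(R_\eta)-\psi(R_1)\sim\frac{R_cBm'^2}{2\sqrt{\alpha_c}},\qquad
\psi'(R_\eta)\sim\frac{2BG_cm'}{\sqrt{\alpha_c}} .
\]
So, by (\ref{rs}), $m'$ solves (\ref{landau}) with each coefficient changed by a factor tending to one. The positive root then also changes by such a factor. For $\alpha\ge\alpha_c$ this is clear, because the terms on the left have the same sign. For $\alpha<\alpha_c$, write the equation as
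\[
Bm^2=\alpha_c-\alpha+\frac{\alpha_c^2\eta}{BG_cm},
\]
where the right side decreases in $m$. The same expansion gives $2R_c(R_1-R_0)\sim\sqrt{(\alpha_c-\alpha)/B}$ for $\alpha<\alpha_c$, while $R_1=R_0$ otherwise. Adding the two contributions to $2R_0\lambda$ completes the proof. \qed

\end{document}
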